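# Igusa zeta functions and Bernstein–Sato roots of Vandermonde matrix type singularities with one input

Claude

*Autonomous unpublished manuscript*

## Abstract

Aoyagi's formula for the log canonical threshold of Vandermonde matrix type singularities with one input contains integers $k_\alpha$, which are chosen optimally. We ask what the formula means for their other values. For $m\ge1$, we show that the resulting numbers account for all real parts of poles of the Igusa zeta function, over any $p$-adic field containing the $Q$-th roots of unity, and that each of them gives a root of the Bernstein–Sato polynomial. This proves the strong monodromy conjecture for these ideals. If there are no true units and $p$ is large, each number gives a pole for some test function. If $(Q-m)(Mm-2)\le 2Qm$, we also bound the order of each pole by the multiplicity of the root.

## 1 Introduction

The log canonical threshold is the first of two finite lists of invariants of an ideal. Up to sign, it is the largest root of the Bernstein–Sato polynomial [5]. Over a sufficiently large $p$-adic field, it also gives the largest real part of a pole of the Igusa zeta function [17]. The strong monodromy conjecture predicts that the real part of every pole is a root [10], [14].

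In this paper, we study both lists for Vandermonde matrix type singularities with $N=1$. These singularities describe three layered neural networks with one input. They are in general non-isolated and degenerate with respect to their Newton polyhedra. Aoyagi [1], extending work with Watanabe [2], computed their real log canonical thresholds, and Kurumadani [12] has recently given upper bounds for more general networks. These works concern only the largest pole.

The formula in [1, Theorem 2] is a sum over groups of hidden units. The term of each group is the least member of a finite sequence indexed by an integer $k$. Our question is whether the other members are invariants of the singularity as well.

We show that they are. Letting every $k$ vary gives all possible real parts of poles (Theorem 1). When there are no true units and $p$ is large, none of these values is superfluous (Theorem 2). All of them give roots of the Bernstein–Sato polynomial (Theorem 3).

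For ideals, the strong conjecture is known in the monomial case [11], and for maximal minors and submaximal Pfaffians [13]. A version for monodromy eigenvalues is known in dimension two [16]. For hyperplane arrangements, [6] reduces the strong conjecture to finding one root for each indecomposable arrangement, and our proof has a similar outline. Bapat and Walters treated Weyl arrangements [4] and studied the Bernstein–Sato polynomial of the Vandermonde *determinant* [3], which is a different object from ours. The minimum of a sequence of the same shape as ours appears in [7] as the minimal exponent of a cone over a complete intersection. We know of no earlier work on the other poles or roots of the ideals of [1].

Section 2 states the results, and Section 3 specializes them to learning models. The proofs are in three appendixes.

## 2 Poles and roots of Vandermonde matrix type singularities

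Fix positive integers $M,Q,m,H$ and an integer $0\le r\le H$. Set $d_j=m+Qj$.

**Definition 1** For $1\le i\le H$, let $a_i$ be a column of $M$ variables and let $b_i$ be a variable. For $H<i\le H+r$, let $a_i\neq0$ and $b_i\ne0$ be constants, with the $b_i^Q$ distinct. We call these $r$ indices *fixed*; they are the true units. Set $A=(a_1,\dots,a_{H+r})$ and $B=(b_i^{d_j})_{1\le i\le H+r,\ 0\le j<H+r}$.

The ideal $\mathfrak a=\langle AB\rangle$ is generated by the entries of
$$f_j=\sum_{i=1}^{H+r}a_ib_i^{d_j},\qquad 0\le j<H+r.$$
For $r=0$ and $H=h$ we denote it by $\mathfrak v_{Q,m}(h)$, and we set $\mathfrak v_{Q,m}(0)=0$.

Throughout, $K$ is a finite extension of $\mathbf Q_p$ containing the constants and the $Q$-th roots of unity. It has valuation ring $O$, uniformizer $\pi$ and residue field $\mathbf F_q$. Over $K$, $\|\cdot\|$ is the maximum norm, and a *test function* is a locally constant function with compact support.

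**Definition 2** For a test function $\Phi$, set
$$Z_\Phi(s)=\int\Phi(w)\,\|AB\|^s\,dw,\qquad w=(a_i,b_i)_{i\le H}.$$
Denote by $b_{\mathfrak a}(s)$ the Bernstein–Sato polynomial of $\mathfrak a$ in the sense of [5]. It is computed over $\mathbf C$, after embedding the field generated by the constants. Its definition is recalled in Section 6.

**Definition 3** For $0\le k<h$ and $0\le c\le h$, set
$$\lambda_{Q,m}(h,k)=\frac{2h+MQk(k+1)}{2(m+Qk)},\qquad \sigma_c=h-M(d_0+\dots+d_{c-1}).$$
Then
$$\lambda_{Q,m}(h,k)=Mk+\frac{\sigma_k}{d_k}=M(k+1)+\frac{\sigma_{k+1}}{d_k}.\tag{1}$$
We call $(h,k)$ *resonant* for $(Q,m)$ if $\sigma_k\sigma_{k+1}=0$.

**Definition 4** A *splitting* $\mathbf s$ consists of an integer $r'\ge r$, integers $h_0,\dots,h_{r'}\ge0$ with
$$h_1,\dots,h_r\ge1,\qquad h_0+\dots+h_{r'}+(r'-r)=H,$$
and an integer $0\le k_\alpha<h_\alpha$ for each nonzero $h_\alpha$. Its value is
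$$\lambda(\mathbf s)=\lambda_{Q,m}(h_0,k_0)+Mr'+\sum_{\alpha=1}^{r'}\lambda_{1,1}(h_\alpha,k_\alpha),\tag{2}$$
where terms with $h_\alpha=0$ are zero.

Let $\theta(\mathbf s)-1$ be the number of resonant pairs $(h_\alpha,k_\alpha)$. Resonance is taken for $(Q,m)$ if $\alpha=0$ and for $(1,1)$ otherwise, and pairs with $1\le\alpha\le r$ and $M=h_\alpha=1$ are not counted. Let $\Lambda$ be the set of values of splittings, and set
$$\theta(\lambda)=\max\{\theta(\mathbf s):\lambda(\mathbf s)=\lambda\}.$$

If each $k_\alpha$ minimizes its term, (2) is twice the expression in [1, Theorem 2]. The factor two comes from using $\|AB\|$ in place of $\|AB\|^2$.

Our upper bound on orders requires the condition
$$(Q-m)(Mm-2)\le2Qm.\tag{$*$}$$
It holds, for example, if $m\ge Q$ or $M\le2$.

**Theorem 1** *For every $K$ and $\Phi$, each pole of $Z_\Phi$ has real part $-\lambda$ for some $\lambda\in\Lambda$. If $(*)$ holds, its order is at most $\theta(\lambda)$.*

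**Theorem 2** *Let $r=0$, and let $p$ be sufficiently large in terms of $M,Q,m,H$. For each $\lambda\in\Lambda$, some $Z_\Phi$ has a pole with real part $-\lambda$ and order at least $\theta(\lambda)$.*

**Theorem 3** *The polynomial $\prod_{\lambda\in\Lambda}(s+\lambda)^{\theta(\lambda)}$ divides $b_{\mathfrak a}(s)$.*

Theorems 1 and 3 give the strong monodromy conjecture.

**Corollary 1** *For every $K$ and $\Phi$, the real part of each pole of $Z_\Phi$ is a root of $b_{\mathfrak a}$. If $(*)$ holds, the order of the pole is at most the multiplicity of the root.*

**Remark 1** We do not determine all roots of $b_{\mathfrak a}$. For example, the ideal $(ab^3)$ has the root $-2/3$, while $\Lambda=\{1/3,1\}$. Nor do we determine the further poles of the real zeta function.

## 3 Learning models

In [1, Section 3], the ideal $\langle AB\rangle$ is attached to two models.

(a) A three layered tanh network with one input, $H$ hidden units and $M$ outputs has $Q=2$ and $m=1$. Here
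$$\lambda_{2,1}(h,k)=\frac{h+Mk(k+1)}{2k+1},$$
and resonance means $h=Mk^2$ or $h=M(k+1)^2$. Condition $(*)$ says $M\le6$.

(b) A normal mixture on the line has $Q=m=M=1$, and $(*)$ holds.

In both cases, the assumption on roots of unity is automatic.

**Example 1** In (a), let $M=1$, $H=3$ and $r=0$. The values of the splittings are as follows.

| $h_0$ | values |
|---|---|
| 3 | $3,\ 5/3,\ 9/5$ |
| 2 | $3,\ 7/3$ |
| 1 | $3$ |
| 0 | $3,\ 5/2$ |

The splitting $(h_0,h_1)=(1,1)$ has two resonant pairs. Hence
$$(s+\tfrac53)(s+\tfrac95)(s+\tfrac73)(s+\tfrac52)(s+3)^3$$
divides $b_{\mathfrak a}$. For large $p$, this polynomial records exactly the real parts and the maximal orders of the poles, as $\Phi$ varies. Its first factor corresponds to the known learning coefficient $5/6$.

## 4 Appendix: Proof of Theorem 1

We first restate the orthogonality of [1, Theorem 1] for ideals.

**Lemma 1** *Work over $K$ or $\mathbf C$, at a zero of $\mathfrak a$. Group the indices $1,\dots,H+r$ by the value of $b_i^Q$ at that point. In suitable analytic coordinates, $\mathfrak a$ is a sum of ideals in separate variables, one for each group:*

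1. *$\mathfrak v_{Q,m}(h)$, for the group with value zero and $h$ elements;*
2. *$(z_1,\dots,z_M)+\mathfrak v_{1,1}(h)$, for a group with nonzero value and $h+1$ elements, none of them fixed;*
3. *$(z_1,\dots,z_M)+\mathfrak v'(h)$, for a group with one fixed index and $h\ge1$ others.*

*Here $\mathfrak v'(h)$ is the restriction of $\mathfrak v_{1,1}(h)$ to an affine subspace $\sum a_i=v$ with $v\ne0$. Near that subspace, $\mathfrak v_{1,1}(h)$ is the pull-back of $\mathfrak v'(h)$ by a projection.*

(Proof) Set $x_i=b_i^Q$. Division by $\prod(x-x_i)$ shows that $\mathfrak a$ is generated by the entries of $\sum a_ib_i^mR(x_i)$, for all polynomials $R$ over the local ring. The products $\prod(x-x_i)$ over different groups are comaximal. So the Chinese remainder theorem separates the groups.

In a group with nonzero value, choose an index $i_0$, taking the fixed one if there is one. Set $a_i'=a_ib_i^m$ and $b_i'=x_i-x_{i_0}$. The ideal of the group is generated by $z=\sum a_i'$ and by $\sum_{i\ne i_0}a'_i(b'_i)^j$ for $j\ge1$.

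If $i_0$ is not fixed, use $z$ as coordinates in place of $a'_{i_0}$. If it is fixed, set $v=-a'_{i_0}$, choose a row $\ell$ with $\ell v=1$, and write $a_i'=(I+z\ell)a_i''$ for $i\ne i_0$. Then $\sum_{i\ne i_0} a_i''=v$, and the invertible factor does not change $\mathfrak v_{1,1}(h)$. Q.E.D.

For a vector $f$ of generators of an ideal and a test function $\Psi$, set
$$v_\Psi(\tau)=\int\Psi(w,\pi^{-\tau}f(w))\,dw.$$
The class of these functions is unchanged by analytic changes of coordinates. It is also independent of the generators. Indeed, if $f=Cf'$ and $f'=C'f$, we use $\Psi(w,C(w)z')$ cut off to a large ball in $z'$. For a sum of ideals in separate variables, $v_\Psi$ is a linear combination of products of such functions.

We shall obtain, for large $\tau$, a finite expansion
$$v_\Psi(\tau)=\sum_{\lambda>0}p_\lambda(\tau)q^{-\lambda\tau}\tag{3}$$
with quasi-polynomials $p_\lambda$. If $\Psi$ is $\Phi$ times the indicator of the unit ball, then
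$$Z_\Phi(s)=\sum_\tau\bigl(v_\Psi(\tau)-v_\Psi(\tau+1)\bigr)q^{-s\tau}.$$
So poles with real part $-\lambda$ occur exactly when $p_\lambda\ne0$, and their maximal order is $1+\deg p_\lambda$.

Until the last paragraph of this section, let $r=0$. For $S\subset\{1,\dots,H\}$, set
$$\Delta_S=\prod_{i\in S}b_i^m\prod_{i<i'\text{ in }S}(b_{i'}^Q-b_i^Q).$$
A *cluster* is a subspace of one of the following types. We denote it by its index set $C$.

- Type 0: $b_i=0$ for $i\in C$, where $|C|\ge1$. Set $\nu_C=|C|$ and $d_{C,n}=d_n$.
- Type 1: the $\zeta_ib_i$, $i\in C$, are equal, where $|C|\ge2$ and the $\zeta_i$ are given $Q$-th roots of unity. Set $\nu_C=|C|-1$ and $d_{C,n}=n$.

The cluster has codimension $\nu_C$. The order of $\Delta_S$ along it is $\mu_C(|S\cap C|)$, where $\mu_C(n)=\sum_{j<n}d_{C,j}$.

Blowing up the clusters in order of increasing dimension gives the wonderful model [8]. It has a normal crossing divisor with one component for each cluster, and the components through a point form a nested set $\mathcal N$. We say that $C$ lies *below* $C'$ if its subspace strictly contains that of $C'$; then $C\subset C'$ as index sets. In $\mathcal N$, incomparable clusters have disjoint index sets, the clusters of type 0 form a chain, and none of them lies below a cluster of type 1.

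For $u\in\mathbf R_{\ge0}^{\mathcal N}$ and $\tau\ge0$, set
$$\ell_S=\tau|S|-\sum_Cu_C\,\mu_C(|S\cap C|),\qquad\varphi=\max_S\ell_S,\qquad E=\sum_C\nu_Cu_C+M\varphi.$$
Let $\Sigma$ be the fan formed by the domains of linearity of $\varphi$ and their faces. We call the sections of its cones by $\tau=1$ *cells*.

The next lemma integrates out linear variables by means of minors, a device also used in [15].

**Lemma 2** *The series $\sum_{\tau\ge0}v_\Psi(\tau)T^\tau$ is a finite linear combination of sums of $q^{-E(u,\tau)}T^\tau$ over the lattice points of rational polyhedra. Each polyhedron lies in a cone of one of the fans $\Sigma$, and its recession cone belongs to that fan.*

*If $Q=m=1$ and $\sum a_i\ne0$ on the support of $\Psi$, then every ray with $\tau>0$ of these recession cones has $u_C>0$ for some $C$ of type 0.*

(Proof) We may assume $\Psi=\Psi_1(b)\Psi_2(A,z)$. Let $L\subset K^{2H}$ be the row space of $(I\mid\pi^{-\tau}B)$, and let $\mathbf p$ be the vector of maximal minors of this matrix. Then
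$$\int\Psi_2(A,\pi^{-\tau}AB)\,dA=\|\mathbf p\|^{-M}\int_{L^M}\Psi_2,$$
where $L\cap O^{2H}$ has measure one. The last integral is locally constant in $L$, since $\Psi_2$ is invariant under an open subgroup of $GL_{2H}(O)$.

Every minor of $B$ with row set $S$ is a polynomial multiple of $\Delta_S$, and one of them equals $\Delta_S$. With $\mathbf p'=(\pi^{-\tau|S|}\Delta_S)_S$, we therefore have
$$v_\Psi(\tau)=\int\|\mathbf p'\|^{-M}\,\Xi(b,[\mathbf p'])\,db$$
for a test function $\Xi$ on $K^H\times\mathbf P^{2^H-1}(K)$.

Pull back to the wonderful model, and partition the support into finitely many small coordinate boxes. In each box, $\Delta_S$ and the Jacobian are units times monomials in the equations $x_C$ of the divisors. If the box is small enough, we can treat the units and the first argument of $\Xi$ as constants.

Write $x_C=\pi^{u_C}\xi_C$ with $\xi_C\in O^\times$. The $S$-th entry of $\pi^\varphi\mathbf p'$ is then a constant times $\pi^{\varphi-\ell_S}$ times a monomial in $\xi$. So the integral for fixed $u$ is $q^{-E}\chi$, where $\chi$ depends only on the numbers $\min(c,\varphi-\ell_S)$, for a fixed large $c$. Fixing these numbers gives the required polyhedra. We discard those with $\chi=0$ or without lattice points.

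If $Q=m=1$, expanding $\sum_ia_i\prod_j(b_i-b_j)=0$ shows that the entries of $(\prod b_i)\sum a_i$ lie in $\mathfrak a$. Under the assumption on $\Psi$, $\chi\ne0$ therefore implies
$$\sum_{C\text{ of type }0}|C|u_C\ge\tau-\text{const}.$$
This gives the last assertion. Q.E.D.

**Lemma 3** *At a vertex $u$ of a cell, the clusters with $u_C>0$ are pairwise disjoint. Each has $u_C=1/d_{C,n}$ for some $n<|C|$ with $d_{C,n}>0$. Moreover, $E(u,1)$ is the value of a splitting.*

(Proof) Consider the linear program of maximizing $\sum_ix_i-\sum_{C}\sum_{n<|C|}u_Cd_{C,n}z_{C,n}$, subject to
$$0\le x_i,z_{C,n}\le1,\qquad \sum_{i\in C}x_i\le\sum_nz_{C,n}.$$
The incidence matrix of a laminar family is totally unimodular, so there is an integral optimum. Its value is $\varphi(u,1)$. By duality,
$$\varphi(u,1)=\min_{y\ge0}\Big\{\sum_i\Big(1-\sum_{C\ni i}y_C\Big)_++\sum_{C}\sum_{n<|C|}(y_C-d_{C,n}u_C)_+\Big\}.$$
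A vertex of the epigraph of $\varphi$ lifts to a vertex of the epigraph of the function in braces. So we can choose $y$ such that $(u,y)$ is uniquely determined by those of the equations
$$u_C=0,\qquad y_C=0,\qquad y_C=d_{C,n}u_C,\qquad\sum_{C\ni i}y_C=1$$
which it satisfies. Call $i$ *tight* if the last equation holds.

If $u_C>0$, then $y_C=d_{C,n}u_C>0$ for some $n$; otherwise $u_C$ could be varied. If $y_C>0$, then $C$ contains a tight index; otherwise $(u_C,y_C)$ could be scaled.

Let $C$ be maximal with $y_C>0$. Suppose that there are clusters below it with positive $y$, and let $C_1,\dots,C_t$ be the maximal ones. Since $C_1$ contains a tight index, $y_C<1$. Hence every tight index of $C$ lies in some $C_s$. Increase $y_C$ by $\varepsilon$, decrease each $y_{C_s}$ by $\varepsilon$, and change the corresponding coordinates of $u$ proportionally. All the equations are preserved, which is a contradiction.

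Thus the clusters with $y_C>0$ are disjoint and have $y_C=1$. This proves the first two assertions. The contributions to $E$ are now:

- $\lambda_{Q,m}(h,k)$, from a cluster of type 0 with $h$ elements and $u_C=1/d_k$;
- $M+\lambda_{1,1}(h,k)$, from a cluster of type 1 with $h+1$ elements and $u_C=1/(k+1)$;
- $M$, from each remaining index.

At most one of the clusters has type 0, so the sum has the form (2). Q.E.D.

At such a vertex, the sets $S$ maximizing $\ell_S$ contain all the remaining indices, and $n$ or $n+1$ elements of each cluster with $u_C=1/d_{C,n}$.

**Lemma 4** *Assume $(*)$. If $E$ is constant on a bounded edge, then only one coordinate $u_C$ varies along it. At an endpoint with $u_C>0$, the pair $(h,k)$ of $C$ is resonant, and there is at most one such edge for $C$.*

(Proof) Let $u,u'$ be the endpoints, and let $\mathcal S$ be the set of their common maximizers. The direction space of the edge consists of the vectors, supported on $\operatorname{supp}u\cup\operatorname{supp}u'$, on which the linear parts of all $\ell_S$, $S\in\mathcal S$, agree.

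The set $\mathcal S$ is a product over the maximal clusters of this union, so the direction space is a direct sum over them. It has dimension one. Hence $u$ and $u'$ differ only at and below one maximal cluster $C$. We may assume $u_C=1/d_{C,l}>0$.

If $u'$ vanishes below $C$, only $u_C$ varies. The slope of $E$ is then $\nu_C-M\mu_C(l)$ or $\nu_C-M\mu_C(l+1)$, according to the direction. These are the two distinct numbers $\sigma_k,\sigma_{k+1}$ of the pair belonging to $C$. The lemma follows in this case.

Otherwise $u'_C=0$, and we claim that $D=E(u',1)-E(u,1)>0$. The coordinate vector of $C$ is not in the direction space. So both values $l$ and $l+1$ of $|S\cap C|$ occur in $\mathcal S$.

Let $C_1,\dots,C_t$ be the clusters of type 1 in $\operatorname{supp}u'$ below $C$, with $u'_{C_s}=1/\kappa_s$. Let $e$ be the number of indices of $C$ in no cluster of $\operatorname{supp}u'$. Set
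$$\delta_s=|C_s|-1-\kappa_s\ge0,\qquad\delta=\sum\delta_s,\qquad n=e+\sum(\kappa_s+1).$$
These clusters and indices have $n+\delta$ elements in total. A maximizer contains between $n-t$ and $n$ of them, and they contribute
$$t+\sum\frac{\delta_s}{\kappa_s}+\frac{M(n+e)}2$$
to $E(u',1)$. In particular, $d_{C,l}\ge l\ge n-t\ge\kappa_s$.

*Case 1: $C$ has type 1.* Then $l+1=n-j$ with $0\le j\le t-1$. The cluster $C$ contributes $1+(\delta+j)/l+M(n-j)/2$ to $E(u,1)$. Hence
$$D\ge t-1-j/l+M(j+e)/2.$$
This is positive unless $t=1$ and $e=0$, which would mean $C_1=C$.

*Case 2: $C$ has type 0, and $\operatorname{supp}u'$ has no cluster of type 0.* Again $l+1=n-j$ with $0\le j\le t-1$. Since $d_l\ge l+1$ and $d_l>Ql$, the contribution of $C$ is strictly less than $1+(\delta+j)/d_l+M(n-j)/2$. So $D>0$.

*Case 3: $C$ has type 0, and $\operatorname{supp}u'$ contains a cluster of type 0 with pair $(h_0,k_0)$.* Then $t+e\ge1$, and $l=k_0+n-j$ with $0\le j\le t$. Thus $l>k_0$, and
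$$|C|-l-1=(h_0-k_0-1)+\delta+j.$$
Set $\eta=(Q-m)(Mm-2)/(2Qm)$. Direct expansion gives
$$\lambda_{Q,m}(h,k)=\frac{h-k-1}{d_k}+\frac{Mk}2+\frac{2+M(Q-m)}{2Q}-\frac{\eta m}{d_k}.$$
Set $\vartheta=m(1/d_{k_0}-1/d_l)$, so that $0<\vartheta<1$. Since $d_l\ge2$, we obtain
$$D\ge t+\frac{M(j+e)}2-\frac j{d_l}-\eta\vartheta\ \ge\ t+\frac{Me}2-\eta\vartheta.$$
We always have $\eta<M/2$, and $(*)$ says $\eta\le1$. So $D>0$. Q.E.D.

**Remark 2** Lemma 4 can fail without $(*)$. For $Q=2$, $m=1$ and $H=3$, there is an edge with values $(3+6M)/5$ and $2+M$ at its endpoints. They agree at $M=7$.

(Proof of Theorem 1) Take a polyhedron from Lemma 2. Its lattice points span a finitely generated multigraded module over the semigroup ring of its recession cone. A prime filtration expresses its generating series as a finite sum of monomial multiples of the series of faces of that cone.

Triangulate each face without adding rays. The denominators are then products of factors $1-q^{-E(\rho)}T^{\tau(\rho)}$, where $\rho$ runs through the ray generators of a simplex. The rays with $\tau=0$ are coordinate axes and give nonzero constants. So (3) holds, and each $\lambda$ in it is the value of a splitting by Lemma 3.

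Now assume $(*)$. Order the rays by increasing $E/\tau$, with those having $\tau=0$ last, and use the pulling triangulation. The rays of a simplex are the first rays of a chain of faces $F_1\supset F_2\supset\cdots$. Let $F_i$ be the largest of these whose first ray has value $\lambda$. Then $E\ge\lambda\tau$ on $F_i$. All rays of the simplex with value $\lambda$ therefore lie in the face $F_i\cap\{E=\lambda\tau\}$. It follows that $\deg p_\lambda\le\dim\Gamma$ for some bounded cell $\Gamma$, contained in one of the recession cones, on which $E=\lambda$.

Choose a vertex of $\Gamma$ whose support has the most elements. By Lemma 4, each edge of $\Gamma$ at this vertex varies a different resonant cluster of its support. So $\dim\Gamma$ is at most the number of resonant pairs of its splitting. This proves the theorem for $r=0$.

Suppose in addition that $Q=m=1$ and that $\sum a_i\ne0$ on the support of $\Psi$. By Lemma 2, all the splittings that arise have $h_0\ge1$. Furthermore, a pair with $M=h_0=1$ need not be counted: its constant edge ends at a vertex with $h_0=0$, and so is not in $\Gamma$.

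For general $r$, apply Lemma 1 on finitely many neighborhoods. Use the case $r=0$ for groups of the first two kinds, and the preceding paragraph for groups of the third kind. Each ideal $(z_1,\dots,z_M)$ contributes a constant times $q^{-M\tau}$. Exponents and degrees add under products, and the splittings of the groups combine to a splitting as in Definition 4. Q.E.D.

## 5 Appendix: Proof of Theorem 2

In Lemmas 5–8 we consider $\mathfrak v_{Q,m}(h)$. Call $A$ *good* if $\sum_{i\in C}\zeta_ia_i\ne0$ for every nonempty $C$ and all $Q$-th roots of unity $\zeta_i$. Let $e_1,\dots,e_M$ be the standard basis. The matrix $A^\sharp$ with columns $2^ie_1$ is good over $\mathbf C$, and hence in large characteristic.

**Lemma 5** *If $A$ is good, $b\ne0$ and $f_0=\dots=f_{c-1}=0$, then the $b_i^Q$ take at least $c+1$ distinct nonzero values. For $A=A^\sharp$ and $c<h$, such a $b$ exists over the algebraic closure.*

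(Proof) Suppose there are at most $c$ nonzero values. Then the Vandermonde determinant gives $\sum_{i\in C}a_ib_i^m=0$, where $C$ is the set of indices with one of these values. This contradicts goodness. For $A^\sharp$, we have $c$ homogeneous equations in $h$ unknowns. Q.E.D.

Let $D$ be a common multiple of $d_0,\dots,d_{H-1}$ and $1,\dots,H$.

**Lemma 6** *Let $p$ be large and $0\le k<h\le H$. There is a test function $\Phi$ on $O^{Mh}\times(\pi O)^h$ such that, for large $\tau\equiv1\pmod D$,*
$$v(\tau):=\int_{\|AB\|\le q^{-\tau}}\Phi=P(\tau)\,q^{-\lambda_{Q,m}(h,k)\tau}.$$
*Here $P$ is a nonzero polynomial, of degree one if $(h,k)$ is resonant.*

(Proof) Replacing $\Phi(A,b)$ by $\Phi(\pi^{-D}A,b)$ replaces $v(\tau)$ by $q^{-MhD}v(\tau-D)$. A polynomial in this shift removes unwanted exponentials and preserves the degree of the remaining term. So it suffices to find $\Phi$ for which the desired term occurs.

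First let $M=m=1$ and $k=0$, so that $\lambda_{Q,m}(h,0)=h$. If $h=1$, the ideal is $(ab)$, and the indicator of $O\times\pi O$ works. If $h\ge2$, the pair is not resonant. We then use a small neighborhood of a point with $A=0$ and $\det B\ne0$.

In all other cases, let $\Phi$ be the indicator of the set where $A$ is good modulo $\pi$. Let $n_cq^{h+M(h-c)}$ be the number of pairs $(A,b)$ over $\mathbf F_q$ satisfying the hypothesis of Lemma 5. Then $n_h=0$. For $c<h$, these pairs form a nonempty open subset of a vector bundle of rank $M(h-c)$ over an open subset of affine $h$-space. So $n_c=1+O(q^{-1})$.

At these pairs, the equations have independent differentials in $A$. Write $b=\pi^w\beta$ with $\beta$ primitive, and set $w_c=\lceil\tau/d_c\rceil$ and $w_{-1}=\infty$. Hensel's lemma gives
$$v(\tau)=\sum_{c=0}^{h-1}n_c\,q^{-Mc\tau}\sum_{w_c\le w<w_{c-1}}q^{-\sigma_cw}.\tag{4}$$

If $\sigma_c=0$ with $c<h$, the $c$-th term is $q^{-Mc\tau}$ times a polynomial of degree one. This settles the resonant pairs, since $\sigma_h=0$ only when $M=m=h=1$.

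For a nonresonant $k$, we sum the geometric series and use (1). The endpoint $w_k$ contributes $\gamma_kq^{-\lambda_{Q,m}(h,k)\tau}$, where
$$\gamma_k=n_kG(\sigma_k)-n_{k+1}G(\sigma_{k+1}),\qquad G(\sigma)=\frac{q^{-\sigma(1-1/d_k)}}{1-q^{-\sigma}}.$$
The signs are as follows.

- If $\sigma_k>0>\sigma_{k+1}$, then $\gamma_k>0$. By (1), this $k$ is the unique minimizer of $\lambda_{Q,m}(h,\cdot)$.
- If $\sigma_k<0$, the first term dominates for large $q$, and $\gamma_k<0$.
- If $\sigma_{k+1}>0$ and $d_k\ge2$, the second term dominates, and $\gamma_k<0$.
- If $\sigma_{k+1}>0$ and $d_k=1$, then $k=0$. Counting the kernel of each $A$ gives
$$\gamma_0=-\frac{q^{-Mh}}{1-q^{M-h}}\sum_{A\text{ good}}\bigl(q^{M-\operatorname{rank}A}-1\bigr)\le0.$$
This is strict for $M\ge2$, because $A^\sharp$ has rank one.

So contributions with the same exponent cannot cancel, and the desired one is nonzero. Q.E.D.

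(Proof of Theorem 2) Take a splitting $\mathbf s$ with value $\lambda$ and $\theta(\mathbf s)=\theta(\lambda)$. Place $h_0$ of the $b_i$ in $\pi O$. Place the other groups, of sizes $h_\alpha+1$, in nonzero residue classes with distinct $Q$-th powers.

For integral $A$, the changes of generators in Lemma 1 are now integral in both directions. The changes of coordinates preserve measure, since $p\nmid Q$. So $\|AB\|$ is the maximum of the norms belonging to the groups.

Take the product of the functions of Lemma 6 and of indicators in the other coordinates. For large $\tau\equiv1\pmod D$, the resulting $v(\tau)$ is $q^{-\lambda\tau}$ times a polynomial of degree at least $\theta(\lambda)-1$. Q.E.D.

## 6 Appendix: Proof of Theorem 3

We work over $\mathbf C$. Let $F_1,\dots,F_n$ generate an ideal $\mathfrak c$ on a smooth affine variety $W$, and set $g=\sum y_iF_i$. Then $b_{\mathfrak c}$ is the monic polynomial of least degree for which there is a relation
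$$b_{\mathfrak c}\Big(\sum y_i\partial_{y_i}\Big)e^g=\sum_{|\gamma|>|\beta|}P_{\beta\gamma}\,y^\beta\partial_y^\gamma\,e^g,\tag{5}$$
with differential operators $P_{\beta\gamma}$ on $W$. This is the definition in [5] by the $V$-filtration, after the substitution $t_i=\partial_{y_i}$, $\partial_{t_i}=-y_i$.

The polynomial $b_{\mathfrak c}$ is the least common multiple of the local polynomials, which are analytic invariants. For a smooth subvariety of codimension $c$, it is $s+c$. We use three further results.

- **(B1)** The largest root of $b_{\mathfrak c}$ is minus the log canonical threshold [5, Theorem 2].
- **(B2)** If ideals in separate variables have roots $-\alpha,-\beta$ of multiplicities $i,j$, then their sum has the root $-\alpha-\beta$ with multiplicity at least $i+j-1$ [5, Theorem 5].
- **(B3)** $b_g(s)=(s+1)b_{\mathfrak c}(s)$ [14, Theorem 1.1].

Let $b_{A^0}$ be the local polynomial of $\mathfrak v_{Q,m}(h)$ at $(A^0,0)$. Since the ideal is homogeneous in $b$, this is its polynomial on $U\times\mathbf C^h$, for a small affine neighborhood $U$ of $A^0$.

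Fix $0\le k<h$. With $y_j\in\mathbf C^M$, set
$$x=(b,y_0,\dots,y_{k-1}),\qquad P(\xi)=\sum_{j<k}y_j\xi^{d_j}+e_1\xi^{d_k},\qquad g_k=\sum_ia_i\cdot P(b_i).$$
The next lemma adapts a familiar link between roots and non-exact forms for homogeneous hypersurfaces (cf. [18]).

**Lemma 7** *If $b_{A^0}(-\lambda_{Q,m}(h,k))\ne0$, then there are $u_\nu\in\mathcal O(U)[x]$ with*
$$1=\sum_\nu\Big(\frac{\partial u_\nu}{\partial x_\nu}+\frac{\partial g_k}{\partial x_\nu}u_\nu\Big).\tag{6}$$

(Proof) Here $g=\sum_{j<h}y_j\cdot f_j$. Give $A$, $b_i$, $y_j$ the weights $0$, $1$, $-d_j$. Then $g$ has weight zero, so the operator on the right of (5) may be taken of weight zero.

Now change the weight of $y_j$ to $d_k-d_j$. Since $|\gamma|>|\beta|$, every term of that operator acquires negative weight. The generators of negative weight are
$$\partial_{b_i},\qquad\partial_{y_j}\ (j<k),\qquad y_j\ (j>k).$$
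Let $\mathcal I$ be the sum of their images in $\mathcal O(U)[b,y]e^g$. Writing these generators on the left of each monomial, we see that the right side of (5) lies in $\mathcal I$.

The operator $s=\sum y_j\cdot\partial_{y_j}$ preserves $\mathcal I$. Homogeneity of $g$ gives
$$d_k\,se^g=\Big(\sum_ib_i\partial_{b_i}+\sum_j(d_k-d_j)\,y_j\cdot\partial_{y_j}\Big)e^g\equiv-\Big(h+M\sum_{j<k}(d_k-d_j)\Big)e^g$$
modulo $\mathcal I$. Thus $se^g\equiv-\lambda_{Q,m}(h,k)e^g$, and the hypothesis implies $e^g\in\mathcal I$. Setting $y_k=e_1$ and $y_j=0$ for $j>k$ gives (6). Q.E.D.

**Lemma 8** *Let $0\le k<h$.*

1. *The number $-\lambda_{Q,m}(h,k)$ is a root of $b_{A^0}$ for some $A^0$. If $Q=m=1$, we can take $\sum a_i^0\ne0$.*
2. *If $(h,k)$ is resonant, then $A^0$ can be chosen so that the root is multiple. Unless $M=m=h=1$, we can again take $\sum a_i^0\ne0$.*

(Proof) **Step 1: an obstruction to (6).** Suppose that at a point $(A^0,x^0)$ all $\partial g_k/\partial x_\nu$ vanish and have linearly independent differentials in $(A,x)$. We show by formal stationary phase that (6) is impossible.

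There is a polynomial $\psi(A)$ of degree at most two such that $G=g_k+\psi$ has a nondegenerate critical point there. Indeed, the rows of the Hessian belonging to $x$ are independent, so a general choice of the $(A,A)$ block makes it invertible.

The polynomial $g_k$ is weighted homogeneous in $x$ of degree $d_k$. Rescaling $x$ in (6) gives
$$dA\wedge dx=(d+\rho^{d_k}dG\wedge)\,\eta,$$
where the form $\eta$ is a Laurent polynomial in $\rho$. Choose Morse coordinates with $G=\text{const}-\frac12\sum z_i^2$. The functional
$$u\,dz\longmapsto\Big(\exp\big(\tfrac12\rho^{-d_k}\textstyle\sum\partial_{z_i}^2\big)u\Big)(0)\in\mathbf C((\rho^{-1}))$$
kills every $(\partial_{z_i}-\rho^{d_k}z_i)u\,dz$, and hence the right side. Its value on the left side has a nonzero constant term. This is a contradiction.

The critical equations are $a_i\cdot P'(b_i)=0$ for all $i$, and $f_j=0$ for $j<k$. A linear relation among their differentials consists of numbers $c_i$ and a polynomial $R=\sum_{j<k}R_j\xi^{d_j}$, with $R_j\in\mathbf C^M$, such that
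$$c_iP'(b_i)+R(b_i)=0,\tag{7}$$
$$a_i\cdot\big(c_iP''(b_i)+R'(b_i)\big)=0,\tag{8}$$
$$\sum_ic_ia_ib_i^{d_j-1}=0\qquad(j<k).\tag{9}$$

**Step 2: $M\ge2$.** Take $P=e_1\xi^{d_k}$, and take the $b_i^Q$ distinct and nonzero. Set $a_i=\alpha_ie_2$ and $t_l=\sum_i\alpha_ib_i^{m+Ql}$. Since $h\ge k+1$, we can choose the $\alpha_i$ with
$$t_{-1}=1,\qquad t_0=\dots=t_{k-1}=0.$$
This is a critical point. Equation (7) gives $R_j=r_je_1$ for some scalars $r_j$, and determines the $c_i$. Then (9) becomes
$$\sum_{l<k}t_{j+l-k}\,r_l=0\qquad(j<k).$$
This matrix has ones on the antidiagonal and zeros below it. So the relation is trivial, and Step 1 and Lemma 7 give the root. If $Q=m=1$, then $\sum a_i=t_{-1}e_2\ne0$.

**Step 3: $M=1$ and $h\ge2k$.** Choose $\xi_1,\dots,\xi_k$ with distinct nonzero $Q$-th powers, and take
$$P'(\xi)=d_k\,\xi^{m-1}\prod_s(\xi^Q-\xi_s^Q).$$
Place two of the $b_i$ at each $\xi_s$, with $a_i=1$ and $a_i=-1$. For the other indices, take $a_i=0$ and $P'(b_i)\ne0$. This is a critical point. Equation (7) gives $R(\xi_s)=0$ for all $s$, so $R=0$. Then (7) and (8) give $c_i=0$ for all $i$, and Step 1 applies.

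For $Q=m=1$, we modify this to get $\sum a_i\ne0$. If $k\ge1$, take $\xi_1=0$, and give both indices there $a_i=1$. By (8), the $c_i$ agree within each pair. Equation (9) for $j=0$ then makes them zero for the first pair, so $R'(0)=0$. Thus $R$ has $k+1$ zeros with multiplicity and degree at most $k$. Again the relation is trivial.

If $Q=m=1$ and $k=0$, take $A^0=(1,0,\dots,0)$. At $b=(0,b_2,\dots,b_h)$ with general $b_i$, the ideal is $(b_1,a_2,\dots,a_h)$. So $s+h$ divides $b_{A^0}$.

**Step 4: $M=1$ and $h<2k$.** Here $k\ge2$ and $\sigma_k\le2k-1-k(k+1)/2\le0$. Take $A^0=A^\sharp$. By Lemma 5, $df_0,\dots,df_k$ are independent at each nonzero solution of $f_0=\dots=f_{k-1}=0$. Hence
$$X=\{b:\ f_0=\dots=f_{k-1}=0,\ f_k=1\}$$
is a dense open subset of a smooth complete intersection $\overline X\subset\mathbf P^h$.

The form $\omega=db/(df_0\wedge\dots\wedge df_k)$ has order
$$d_0+\dots+d_k-h-1=d_k-\sigma_k-1\ge0$$
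at infinity, so it is holomorphic on $\overline X$. A nonzero holomorphic form on a smooth projective variety is not exact on the complement of a smooth divisor [9, 3.2.13–14]. So there is a compact cycle $\gamma\subset X$ with $\int_\gamma\omega\ne0$. If $X$ is finite, $\gamma$ is a point.

Suppose that (6) holds, and evaluate it at $A^0$. Apply the $\mathbf C[b]$-linear map
$$y^\beta\mapsto\prod_{j<k}(-1)^{\beta_j}\beta_j!\,f_j^{-\beta_j-1}.$$
It intertwines $\partial_{b_i}+\sum_{j<k}y_j\,\partial f_j/\partial b_i$ with $\partial_{b_i}$. It sends the image of $\partial_{y_j}+f_j$ to fractions without $f_j$ in the denominator. We obtain
$$\frac{e^{f_k}\,db}{f_0\cdots f_{k-1}}=d(e^{f_k}\eta)+\sum_{j<k}e^{f_k}\eta_j.\tag{10}$$
The denominators of these forms are monomials in $f_0,\dots,f_{k-1}$, and that of $\eta_j$ omits $f_j$.

Transport $\gamma$ to the nearby fibers $f_j=t_j$ $(j<k)$, $f_k=1$, with $|t_j|=\varepsilon$. This gives a compact cycle $T$. Integrate (10) over the chain swept out by $z^{1/d_k}T$, where $z$ runs from $-\infty$ around $0$ and back to $-\infty$.

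The first term on the right gives zero by Stokes' theorem and exponential decay. The others give zero by Cauchy's theorem in $t_j$. By homogeneity and Hankel's formula, the left side gives
$$\pm(2\pi i)^k\int_\gamma\omega\int z^{\sigma_k/d_k-1}e^z\,dz=\pm\frac{(2\pi i)^{k+1}}{\Gamma(1-\sigma_k/d_k)}\int_\gamma\omega\ne0.$$
So (6) fails. This completes the proof of assertion 1.

**Step 5: resonance.** Let $\sigma_c=0$, so that $\lambda_{Q,m}(h,k)=Mc$. If $c=h$, then $M=m=h=1$, and the ideal $(ab)$ has polynomial $(s+1)^2$ at the origin. Otherwise take $A^0=A^\sharp$, and let $U$ consist of good matrices.

Blow up $b=0$, writing $b=\rho\beta$. By Lemma 5, at each point of the exceptional divisor there is $j<h$ such that the ideal is
$$(\rho^{d_0}z_0,\dots,\rho^{d_{j-1}}z_{j-1},\rho^{d_j}),$$
where the $z_i=f_i(A,\beta)$ are blocks of $M$ coordinates. Some point over $A^0$ has $j\ge c$.

Near such a point of the divisor, the original volume of the set $\|AB\|\le\varepsilon$ is comparable to
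$$\log(1/\varepsilon)\int_{1/d_j}^\infty\varepsilon^{2E(w)}dw,\qquad E(w)=hw+M\sum_{i<h}(1-d_iw)_+.$$
The convex function $E$ attains its minimum $Mc$ on $[1/d_c,1/d_{c-1}]$. So the threshold on $U\times\mathbf C^h$ is $Mc$. Also, for a smooth cutoff $\phi\ge0$ which is positive at $(A^0,0)$, the function $Z(s)=\int\|AB\|^{2s}\phi$ has a double pole at $-Mc$. Here we use the Euclidean norm.

Gaussian integration in $y$ gives
$$\int|g|^{2s}e^{-\|y\|^2}\phi=\text{const}\cdot\Gamma(s+1)Z(s),$$
which has a triple pole at $-Mc$. By the functional equation of $g$ and integration by parts, it becomes holomorphic there after multiplication by $\prod_{i=0}^Lb_g(s+i)$, for large $L$.

By (B3) and (B1), the order of this product at $-Mc$ is one more than the multiplicity of $-Mc$ in $b_{A^0}$. That multiplicity is therefore at least two. Q.E.D.

(Proof of Theorem 3) Given a splitting $\mathbf s$, choose a zero of $\mathfrak a$ with the corresponding groups. In the coordinates of Lemma 1, give each group with $h_\alpha\ge1$ a matrix $A^0$ from Lemma 8. We use assertion 2 for the pairs counted in $\theta(\mathbf s)$, and assertion 1 for the others.

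A group with a fixed index requires $\sum a_i^0=v$. We arrange this by the action of $GL_M$, which preserves the ideal and is transitive on nonzero vectors.

Each of the $r'$ ideals $(z_1,\dots,z_M)$ has polynomial $s+M$. By (B2), the local polynomial of $\mathfrak a$ at the chosen point has the root $-\lambda(\mathbf s)$ with multiplicity at least $\theta(\mathbf s)$. It divides $b_{\mathfrak a}$. Q.E.D.
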